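\documentclass{ifacconf}
\usepackage{amssymb,amsmath,amsfonts,enumerate}
\usepackage{natbib}

\def\r{\mathbb R}
\def\ve{\varepsilon}
\def\om{\omega}
\def\la{\lambda}
\def\D{\mathcal D}
\def\NN{\mathcal N}
\def\epf{$\blacksquare$}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Transients in heterogeneous networks of concave IFP agents: a first-order model for every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Input-feedforward passive (IFP) agents are known to synchronize under a weak linear protocol on any strongly connected graph. This says little about a large network, whose transient can be arbitrarily long. We describe the transient for heterogeneous scalar IFP agents that contain an integrator and relax exponentially to a concave static characteristic, with slopes bounded away from zero and infinity. Suppose that the gains and initial data are bounded and that the usual weak coupling condition holds with a margin. We prove that the mean of each output over $[0,T]$ differs from that in a first-order consensus network by $O((\ln T)^{-1/3})$, uniformly over all directed graphs of all sizes. If the characteristics are strongly concave near the range of the initial data, the outputs themselves are close in mean square. In that case the worst-case time of mean-square synchronization to a fixed accuracy has the order of an explicit constant of the graph. The coupling threshold $1/2$ cannot be increased, and the reduction can fail for every characteristic that is neither concave nor convex. We give applications to traffic flow models and platoons with general interaction graphs.
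\end{abstract}
\end{frontmatter}

\section{Introduction}

Passivity allows one to prove synchronization while knowing very little about the agents. The linear consensus protocol synchronizes heterogeneous passive systems~\citep{ChopraSpong,Arcak}. \citet{PM} showed that it also synchronizes input-feedforward passive (IFP) systems on a strongly connected graph, provided that the product of each agent's passivity index and its in-degree is less than $1/2$. This admits inertia and reaction delays. Such criteria are still being refined, for instance for plug-and-play operation~\citep{SuKhongSu}. Passivity also determines the steady state of a network~\citep{Burger}.

These results describe a fixed network as time tends to infinity. A long platoon or a stream of traffic may never reach that regime, and one needs to know what it does beforehand. Reduced models of heterogeneous networks are available under \emph{strong} coupling, with a gain threshold that depends on the graph~\citep{Panteley,LeeShim}. For IFP agents, strong coupling may cause instability.

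Reductions that remain valid for arbitrarily many agents have been studied mainly for vehicles on a single lane. They cover first-order drivers, identical~\citep{DiFrancesco} or random~\citep{Cardaliaguet}, drivers with small inertia~\citep{ForcadelSalazar}, and drivers with small delays~\citep{Firozaly}. The proofs rely on maximum or comparison principles. In the last paper, for example, the product of delay and sensitivity has to be less than $1/e$. IFP networks in general obey neither principle: the agents overshoot, and the overshoots could accumulate along the paths of the graph.

In this paper we show that the IFP inequality can replace the comparison principle \emph{on every directed graph}. We consider scalar agents whose output relaxes to an increasing concave function of the integral of the input. Under the weak coupling condition and the uniform bounds of Assumption~\ref{ass}, we obtain three results.
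\begin{enumerate}
\item The time averages of the outputs follow a first-order network, obtained by discarding all delays and internal dynamics. The error tends to zero with the horizon, uniformly in the graph and its size.
\item For strongly concave characteristics, the outputs themselves follow this network in mean square.
\item In the latter case, the worst-case synchronization time has the order of a constant $t_*$ of the graph. On a directed ring of $N$ agents $t_*$ is of order $N$, whereas linear agents need time of order $N^2$.
\end{enumerate}
The error bounds decay logarithmically. We do not claim that these rates are optimal; the point is their uniformity.

The closest idea in the literature comes from scalar conservation laws in one space dimension. There, for a strictly convex flux, a single entropy inequality selects the physical solution~\citep{Panov,DLOW,CaoChen}. From \citet{DLOW} we borrow the device of testing this inequality with a function of the integrated solution, and we use the relative entropy of \citet{Dafermos}. On a general graph there is no limiting differential equation. Moreover, each node mixes different signals, and the resulting Lyapunov functional, being nonconvex, can increase under mixing. The main new step is Lemma~\ref{lem.mix}, which shows that this functional is almost convex at most time scales.

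\section{Preliminaries}

\subsection{Graphs and a time constant}

A weighted directed graph on $N\ge2$ nodes is given by a matrix $A=(a_{ij})$ with $a_{ij}\ge0$ and $a_{ii}=0$. The in-degree of node $i$ is $d_i=\sum_ja_{ij}$, and the Laplacian acts by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Define $t_*\in(0,\infty]$ by
\be\label{eq.tstar}
1/t_*=\min\{|Lx|_\infty:\ \min_ix_i=0,\ \max_ix_i=1\}.
\ee
This is a condition number of the kind used for Markov chains~\citep{ChoMeyer}. It is finite if and only if the graph has a directed spanning tree. With unit weights, $t_*=\lfloor N/2\rfloor$ for a directed ring, and $t_*$ is of order $N^2$ for an undirected path.

\subsection{Relaxing IFP agents}

A system with scalar input $u$ and output $y$ is IFP($\alpha$) if $\dot V\le yu+\alpha u^2$ for a storage function $V$ that is bounded below. We use a strict form of this property.

\begin{defn}\label{def.ifp}
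An agent is \emph{relaxing IFP($\alpha$)}, with \emph{characteristic} $h:\r\to\r$ and \emph{rate} $\kappa>0$, if along each trajectory there are locally absolutely continuous functions $s(t)$ and $W(t)\ge0$ such that, almost everywhere, $\dot s=u$ and
\be\label{eq.ifp}
\begin{aligned}
\frac{d}{dt}\Big(\int_0^{s}h(x)\,dx+W\Big)\le{}& yu+\alpha u^2\\
&-\kappa\big(W+|y-h(s)|^2\big).
\end{aligned}
\ee
\end{defn}

Thus $s$ is the state of an integrator, $h(s)$ is the output at rest, and $W$ is the storage of the remaining dynamics. These dynamics may be nonlinear, time-varying or infinite-dimensional. Examples are given in Section~\ref{sec.ex}.

\section{Main Results: Transients in Networks of IFP Agents}

Consider $N$ agents coupled by the protocol
\be\label{eq.proto}
u_i(t)=\sum_{j=1}^Na_{ij}(y_j(t)-y_i(t)).
\ee
Solutions are understood to be defined on $[0,\infty)$, with locally square integrable outputs. All uniform bounds are collected in one constant $K\ge4$.

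\begin{assum}\label{ass}
For every $i$ the following hold.
\begin{enumerate}[(a)]
\item Agent $i$ is relaxing IFP($\alpha_i$) with characteristic $h_i$ and rate $1/K$, where $0\le\alpha_i\le K$.
\item All difference quotients of $h_i$ lie in $[1/K,K]$.
\item The function $h_i$ is concave on $\r$.
\item $|h_i(s_i(0))|\le K$ and $W_i(0)\le K$.
\item $d_i\le K$ and $\alpha_id_i\le 1/2-1/K$.
\end{enumerate}
\end{assum}

Item (e) is the weak coupling condition of \citet{PM} with a margin. No connectivity is assumed. Throughout, $C$ and $c$ denote positive constants that \emph{depend only on $K$} and may change from line to line. Proofs are given in the Appendix.

\subsection{Reduction to a first-order network}

Replacing each agent by its characteristic gives the \emph{reduced network}
\be\label{eq.red}
\dot{\hat s}_i=\sum_{j}a_{ij}(\hat y_j-\hat y_i),\quad \hat y_i=h_i(\hat s_i),\quad \hat s_i(0)=s_i(0).
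\ee
This is a first-order consensus system. It preserves the order of initial data, and its outputs stay between their smallest and largest initial values.

\begin{thm}\label{thm.1}
Under Assumption~\ref{ass}, for all $i$ and $T\ge2$,
\be\label{eq.thm1}
-\frac{C}{(\ln T)^{1/3}}\le\frac1T\int_0^T(y_i-\hat y_i)\,dt\le\frac{C}{T^{1/6}}.
\ee
\end{thm}

The horizon $T$ needs to be large only in comparison with the agents' own time constants. It can be far shorter than the synchronization time. Changing the signs of $s,u,y$ gives the corresponding result when all $h_i$ are convex.

Theorem~\ref{thm.1} allows oscillations of $y_i$ around $\hat y_i$. Curvature of the characteristics suppresses them.

\begin{assum}\label{ass2}
On the set where $|h_i|\le K+1$, each $h_i$ is $C^2$-smooth and $h_i''\le-1/K$.
\end{assum}

\begin{thm}\label{thm.2}
Under Assumptions~\ref{ass} and~\ref{ass2}, for all $i$ and $T\ge2$,
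\be\label{eq.thm2}
\frac1T\int_0^T|y_i-\hat y_i|^2dt\le\frac{C}{(\ln T)^{1/84}}.
\ee
\end{thm}

In particular, the IFP network inherits the maximum and comparison principles of~\eqref{eq.red}, up to a mean-square error that does not depend on the graph.

\subsection{The synchronization time}

We measure the disagreement on $[0,T]$ by
\[
\mathcal E(T)=\max_{i,j}\frac1T\int_0^T|y_i-y_j|^2dt.
\]

\begin{thm}\label{thm.3}
Let Assumptions~\ref{ass} and~\ref{ass2} hold.
\begin{enumerate}
\item For every solution and every $T\ge2$,
\[
\mathcal E(T)\le C(t_*/T)^{2/5}+C(\ln T)^{-1/84}.
\]
\item If $x$ is a minimizer in~\eqref{eq.tstar} and $h_i(s_i(0))=x_i$ for all $i$, then $\mathcal E(T)\ge1/4$ whenever $C\le T\le t_*/C$.
\end{enumerate}
\end{thm}

Since $t_*\ge1/K$, an accuracy $\ve$ is reached for all $T\ge C_\ve t_*$, where $C_\ve$ depends only on $K$ and $\ve$. By statement (2), this dependence on the graph cannot be improved.

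\begin{rem}\label{rem.lin}
Theorem~\ref{thm.2} and statement (1) are false for linear agents. Take a directed ring with unit gains and $y_j(t)=s_j(t-\tau)$, where $0<\tau<1/2$. With $\gamma=2\pi/N$, there is a solution $s_j=\mathop{\rm Re}e^{\mu t+\imath\gamma j}$ with $\mu e^{\mu\tau}=e^{-\imath\gamma}-1$ and
\[
\mathop{\rm Re}\mu=-(1/2-\tau+o(1))\gamma^2,\qquad N\to\infty.
\]
It persists for a time of order $N^2$. On that horizon its amplitude differs by order one from the amplitude in the reduced network, where $\tau=0$.
\end{rem}

\subsection{Sharpness of the assumptions}

Neither the threshold $1/2$ nor the shape condition can be removed from Theorem~\ref{thm.1}.

\begin{prop}\label{prop.1}
For each $\alpha>1/2$ there is a directed ring with unit gains, formed by identical relaxing IFP($\alpha$) agents $y(t)=h(s(t-1))$, with the following property. Assumptions~\ref{ass}(a)--(d) and~\ref{ass2} hold for some $K$, and for some solution the mean in~\eqref{eq.thm1} has a negative limit as $T\to\infty$.
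\end{prop}

\begin{prop}\label{prop.2}
Let $h$ be increasing and bi-Lipschitz, but neither concave nor convex. Then there are directed chains of agents with characteristic $h$ that satisfy Assumption~\ref{ass}, except (c), with a common $K$, and for which the mean in~\eqref{eq.thm1} stays bounded away from zero along a sequence of nodes and horizons $T\to\infty$.
\end{prop}

\subsection{Examples of relaxing IFP agents}\label{sec.ex}

\textbf{IFP agents with stable internal dynamics}

Let an agent with state $(s,x)$, where $\dot s=u$, be IFP($\alpha_0$) with storage $\int_0^sh+W_0$. Suppose that $0\le W_0\le M|x|^2$ and $|y-h(s)|\le M|x|$. Suppose also that some function $0\le U\le M|x|^2$ satisfies $\dot U\le-|x|^2+Mu^2$. Then~\eqref{eq.ifp} holds for any $\alpha>\alpha_0$ and small $\kappa$, with $W=W_0+(\alpha-\alpha_0)U/M$.

\textbf{Nonlinear agents with delays and lags}

\begin{lem}\label{lem.ex}
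Suppose that $\dot s=u$ and
\[
|y(t)-h(s(t))|\le\int_0^t\varrho(r)|u(t-r)|\,dr+Me^{-t/M},
\]
where $0\le\varrho(r)\le Me^{-r/M}$. Then the agent is relaxing IFP($\alpha$) for each $\alpha>\alpha_0=\int_0^\infty\varrho$. The rate and $W(0)$ depend only on $M$ and $\alpha-\alpha_0$.
\end{lem}

For a measurable delay $\tau(t)\in[0,\bar\tau]$ and bounded initial history, the agent $y(t)=h(s(t-\tau(t)))$ has $\alpha_0=\bar\tau\sup h'$. If $y$ is obtained by passing $h(s)$ through first-order lags whose time constants add up to $\bar\tau$, the same value is obtained. In that case $\varrho=(1-G)\sup h'$, where $G$ is the step response of the lags.

\section{Applications to Traffic Flow and Vehicle Platoons}

Let $q_i$ be the position of vehicle $i$, let $y_i=\dot q_i$, and introduce the weighted spacing $s_i=b_i+\sum_ja_{ij}(q_j-q_i)$ with a constant offset $b_i$. Then $u_i=\dot s_i$ obeys~\eqref{eq.proto}. A leader with constant speed is a node with $d_i=0$.

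\subsection{Traffic flow with a general interaction graph}

Consider the drivers
\be\label{eq.traffic}
\dot q_i(t)=h_i\big(s_i(t-\tau_i(t))\big),\qquad 0\le\tau_i(t)\le\bar\tau_i.
\ee
Each driver may watch any set of vehicles, ahead or behind. For $h_i(s)=s$ and constant delays, this is the integrated form of the traffic model in \citet{PM}. Theorem~\ref{thm.1} and Lemma~\ref{lem.ex} give the following.

\begin{cor}\label{cor.traffic}
Let Assumption~\ref{ass}(b),(c) hold. Suppose that $d_i,\bar\tau_i\le K$, that $|h_i(s_i(t))|\le K$ for $t\le0$, and that $d_i\bar\tau_i\sup h_i'\le1/2-1/K$. Let $\hat q_i$ solve~\eqref{eq.traffic} without delays from the same initial positions. Then
\[
\max_i|q_i(T)-\hat q_i(T)|\le CT(\ln T)^{-1/3},\qquad T\ge2.
\]
\end{cor}

Macroscopic traffic models are limits of $\ve q_{\lfloor x/\ve\rfloor}(t/\ve)$ as $\ve\to0$. Under the hypotheses of the corollary, any such limit of the delay-free model is also the limit of the delayed one, whatever the graph and the mixture of drivers.

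Compared with \citet{Firozaly}, the threshold is $1/2$ instead of $1/e$ and the graph is arbitrary, but the speed laws are more restricted. In particular, a saturating law is covered only for motions that remain in an interval where it is concave and its slope is bounded away from zero.

\subsection{Cruise control with nonlinear spacing feedback}

Consider a bidirectional platoon with $a_{i,i-1}=\eta_i$, $a_{i,i+1}=\nu_i$ and vehicle dynamics
\[
\tau_i\dddot q_i+\ddot q_i=\mu_i(h_i(s_i)-\dot q_i),\qquad \mu_i,\tau_i>0,\quad 4\mu_i\tau_i\le1.
\]
The speed is $h_i(s_i)$ passed through two lags with total time constant $1/\mu_i$. The weak coupling condition thus reads $(\eta_i+\nu_i)\sup h_i'<\mu_i/2$. For $h_i(s)=v_0+s/\mu_i$ it is the condition $\eta_i+\nu_i<\mu_i^2/2$ that \citet{PM} found for interior vehicles.

Suppose that it holds with a uniform margin, that Assumption~\ref{ass}(b),(c) holds, and that $d_i$, $\mu_i^{\pm1}$ and the initial speeds, accelerations and values $h_i(s_i)$ are uniformly bounded. By Theorem~\ref{thm.1}, the powertrain dynamics then change the positions at time $T$ by $o(T)$, uniformly in the length of the platoon.

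\section{Conclusions and Future Work}

For weakly coupled relaxing IFP agents with concave bi-Lipschitz characteristics, the dissipation inequality determines the time-averaged transient on every directed graph. Under strong concavity it also determines the outputs in mean square and the order of the synchronization time. We do not know whether the logarithmic rates can be replaced by powers of $T$ on general graphs. Vector outputs, saturating characteristics and nonlinear couplings on the arcs also remain open.

\appendix
\section{Technical Proofs}

We first normalize the network and prove four lemmas. The theorems, the two propositions and Lemma~\ref{lem.ex} follow.

\subsection{Auxiliary lemmas}

Put $D_i=\max(d_i,1/(4K))$, so that $\alpha_iD_i\le1/2-1/K$. Define a stochastic matrix $P$ by $P_{ij}=a_{ij}/D_i$ for $j\ne i$ and $P_{ii}=1-d_i/D_i$. Divide $u_i,s_i,\hat s_i,W_i$ by $D_i$, rescale the argument of $h_i$ accordingly, and shift it so that $h_i(0)=0$. The outputs are unchanged, and the slopes of $h_i$ lie in $[c,C]$. With $e_i=y_i-h_i(s_i)$ we have $\dot s=u=Py-y$ and
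\be\label{eq.W}
\dot W_i\le e_iu_i+\tfrac12u_i^2-c(u_i^2+e_i^2+W_i).
\ee
The reduced network satisfies the same relations with $e_i=W_i=0$, and $|\hat y_i|\le K$. For $Y_i=\int_0^ty_i$ and $\hat Y_i=\int_0^t\hat y_i$,
\be\label{eq.sY}
s=s(0)+PY-Y,\qquad \hat s=s(0)+P\hat Y-\hat Y.
\ee

Fix $T\ge2$. We write $\|\cdot\|$ and $\|\cdot\|_{2T}$ for the norms of $L_2[0,T]$ and $L_2[0,2T]$, and $\av f(t)=\ell^{-1}\int_t^{t+\ell}f$ for a moving average of length $\ell\le T$. Time integrals without limits are over $[0,T]$. Inequalities between vectors are entrywise. The dissipation at node $i$ is measured by
\[
\begin{aligned}
\D_i={}&1+\int_0^{2T}(u_i^2+e_i^2+W_i)\,dt\\
&+\sum_jP_{ij}\big(\|y_j-(Py)_i\|_{2T}^2+\|\hat y_j-(P\hat y)_i\|_{2T}^2\big).
\end{aligned}
\]

\begin{lem}\label{lem.energy}
For all $i$ and all integers $n_0\ge1$,
\be\label{eq.energy}
\|y_i\|_{2T}^2\le CT,\qquad \sum_{n=0}^{n_0-1}(P^n\D)_i\le C(T+n_0).
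\ee
Moreover, $\D_i\le CT$ and $\|s_i\|_{2T}^2\le CT$. On $[0,2T]$ one has $s_i^2\le C\sqrt{T\D_i}$ and $W_i\le CT$.
\end{lem}
\begin{pf}
Let $V_i=\int_0^{s_i}h_i+W_i$. Since $y+u=Py$, \eqref{eq.W} gives
\be\label{eq.basic}
y_i^2+2\dot V_i+c(u_i^2+e_i^2+W_i)\le(Py)_i^2.
\ee
Multiply by $e^{-t/T}$, integrate over $[0,2T]$, and use $y_i^2\le C(V_i+e_i^2)$. The numbers $J_i=\int_0^{2T}e^{-t/T}y_i^2dt$ then satisfy $(1+c/T)J_i\le\max_jJ_j+C$. This proves the first bound.

Next, integrate~\eqref{eq.basic} without a weight and use
\[
(Py)_i^2=\sum_jP_{ij}y_j^2-\sum_jP_{ij}(y_j-(Py)_i)^2.
\]
Doing the same for $\hat y$ and adding, we get $c\D\le PG-G+C$, where $G_i=\|y_i\|^2_{2T}+\|\hat y_i\|^2_{2T}\le CT$. The sum in~\eqref{eq.energy} now telescopes, and $n_0=1$ gives $\D_i\le CT$. The remaining claims follow from $|s_i|\le C(|y_i|+|e_i|)$, from $s_i^2\le C+2\|s_i\|_{2T}\|u_i\|_{2T}$, and from~\eqref{eq.W}. \epf
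\end{pf}

By Lemma~\ref{lem.energy}, it suffices to prove Theorems~\ref{thm.1} and~\ref{thm.2} for $T$ larger than a constant depending on $K$.

\begin{lem}\label{lem.stop}
Let $X,\Lambda\in\r^N$ with $\Lambda\ge0$ and $X_i\le M$ for all $i$, and let $M,b,\gamma>0$. Suppose that for each $i$
\[
X_i\le b\quad\text{or}\quad X_i\le(PX)_i-\gamma+\Lambda_i.
\]
Then $X\le b+\sum_{n<n_0}P^n\Lambda$, where $n_0=\lceil M/\gamma\rceil$.
\end{lem}
\begin{pf}
Induction on $m\ge0$ gives
$X\le b+(M-\gamma m)_++\sum_{n<m}P^n\Lambda$. \epf
\end{pf}

We now compare the network with a smoothed solution of~\eqref{eq.red}. For $\ell\in[\sqrt T,T]$ and $\ve\in[0,1]$, define on $[0,T]$
\be\label{eq.z}
\begin{gathered}
k_i=\av{\hat y_i}-\ve,\qquad z_i=\av{\hat Y_i}-\ve t-Y_i,\\
v_i=y_i-k_i=-\dot z_i.
\end{gathered}
\ee
Since $\|\av f\|\le\|f\|_{2T}$, we have
\be\label{eq.var}
\sum_jP_{ij}\|v_j-(Pv)_i\|^2\le2\D_i.
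\ee
When $i$ is fixed, we omit it and write $\bar z=(Pz)_i$, $\bar v=(Pv)_i$,
\[
\begin{gathered}
\sigma=h^{-1}(k),\qquad \Delta=s-\sigma,\qquad p=h(s)-k,\\
\Phi=\int_\sigma^s(h(x)-k)\,dx,\qquad H=\Phi+W,\\
B=p\,(2\Phi-p\Delta),\qquad \delta=(Pk-k)_i,\\
\rho=|e|+|u|+\sqrt W+|\delta|.
\end{gathered}
\]
Here $\delta=(\hat s(t+\ell)-\hat s(t))/\ell$, so $|\dot k|\le C|\delta|\le C/\ell$. Therefore
\[
\begin{gathered}
\|\rho\|^2\le C\D,\qquad |\Delta|\le C|p|\le C(|v|+\rho),\\
0\le H\le C(v^2+\rho^2),\qquad H(0)\le C.
\end{gathered}
\]

\begin{lem}\label{lem.rel}
One has $B\ge0$ and
\begin{gather}
z-\bar z=s-\av{\hat s}\le\Delta-c_0\ve,\label{eq.r1}\\
v^2+2\dot H\le\bar v^2+C|\delta|(|v|+\rho),\label{eq.r2}\\
\Delta\bar v^2-2vH\le-B+\Gamma,\label{eq.r3}
\end{gather}
where $c_0=c_0(K)>0$, $\Gamma\ge0$ and $\int\Gamma\,dt\le CT^{3/4}\D$.
\end{lem}
\begin{pf}
The number $\Phi-p\Delta/2$ is the integral from $\sigma$ to $s$ of the difference between $h$ and its chord. By concavity it is zero or has the sign of $\Delta$, which is the sign of $p$. Hence $B\ge0$.

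The equality in~\eqref{eq.r1} follows from~\eqref{eq.sY}. Since $h^{-1}$ is convex, $\av{\hat s}\ge h^{-1}(k+\ve)\ge\sigma+c_0\ve$.

Next, $\dot\Phi=pu-\dot k\Delta$ and $v=p+e$. So~\eqref{eq.W} gives $v^2+2\dot H\le(v+u)^2+C|\delta\Delta|$. As $v+u=\bar v+\delta$, we obtain~\eqref{eq.r2}.

Finally, $|\bar v-p|\le\rho$ and
\[
\Delta\bar v^2-2vH=-B+\Delta(\bar v^2-p^2)-2e\Phi-2vW.
\]
Thus we can take $\Gamma=Cp^2\rho+C(|p|+\sqrt W)\rho^2$. By Lemma~\ref{lem.energy}, the integrals of these two terms are at most $C(T\D)^{1/4}T^{1/2}\D^{1/2}$ and $CT^{1/2}\D$. Recall that $\D\ge1$. \epf
\end{pf}

The Lyapunov functional is a soft maximum of $z$ that also takes its derivative into account. Let $0<\om<1$, $0<R\le T$ and $\la=\om R$. With the cutoff $\chi_\theta(t)=\min\{1,(2-|t-\theta|/R)_+\}$, put
\[
\begin{gathered}
\NN(z)=\max_{\theta\in[0,T]}\frac1R\int\chi_\theta\,e^{z/\la}\Big(1+\frac{\dot z^2}{\om^2}\Big)dt,\\
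\Theta_R(z)=\la\ln\NN(z).
\end{gathered}
\]
Take an interval of length $R$ that contains a maximum point of $z$. The maximum of $e^{z/\la}$ is at most its mean plus its variation on this interval. Therefore
\be\label{eq.max}
\max e^{z/\la}\le2\NN(z),\qquad \max z\le\Theta_R(z)+\la.
\ee
The next lemma shows that the convexity defect of $\Theta_R$ is integrable over the scales $R$.

\begin{lem}\label{lem.mix}
Let $z_j$ be absolutely continuous with $\dot z_j\in L_2[0,T]$, and let $\bar z=\sum_jP_jz_j$ be a convex combination. For fixed $\om$ there is a function $\Lambda(R)\ge0$ such that
\begin{gather}
\Theta_R(\bar z)\le\sum_jP_j\Theta_R(z_j)+\Lambda(R),\quad 0<R\le T,\label{eq.mix1}\\
\int_0^T\Lambda(R)\frac{dR}{R}\le\frac C\om\sum_jP_j\|\dot z_j-\dot{\bar z}\|^2.\label{eq.mix2}
\end{gather}
\end{lem}
\begin{pf}
For a measure $\nu$ and $f\in L_2(\nu)$, let $f^{**}(r)$ be the mean over $(0,r)$ of the decreasing rearrangement of $|f|$. We use three standard facts~\citep{BS}:
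\begin{itemize}
\item $f^{**}$ is non-increasing;
\item $\int\pi|f|\,d\nu\le rf^{**}(r)$ if $0\le\pi\le1$ and $\int\pi\,d\nu\le r$;
\item $\int_0^\infty f^{**}(r)^2dr\le4\int f^2d\nu$ (Hardy's inequality).
\end{itemize}
Put $w_j=\dot z_j/\om$, $w=\dot{\bar z}/\om$, $d\nu=(1+w^2)dt$, and
\[
f_j=\frac{|w_j-w|}{\sqrt{1+w^2}},\qquad g_j=\frac{w(w_j-w)}{1+w^2}.
\]
None of these depends on $R$. We have $|g_j|\le f_j$ and $\sum_jP_jg_j=0$. The inequality $(1+ww_j)^2\le(1+w^2)(1+w_j^2)$ gives
\be\label{eq.cs}
(1+w_j^2)/(1+w^2)\ge(1+g_j)^2.
\ee

\emph{Step 1: a probability measure.} Fix $R$ and a cutoff $\chi$ that attains $\NN(\bar z)$. Let
\[
M=\max\chi e^{\bar z/\la},\quad \pi=\chi e^{\bar z/\la}/M,\quad m=\NN(\bar z)/M.
\]
Then $d\mu=\pi\,d\nu/(mR)$ is a probability measure; we write $\mu(f)=\int f\,d\mu$. By~\eqref{eq.max}, $m\ge1/2$ and $|\dot\pi|\le(\pi|w|+2m)/R$. Since $\int\pi w^2dt\le mR$, the variation of $\pi$ on an interval of length $R/(16m)$ is at most $1/4+1/8$. As $\max\pi=1$,
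\be\label{eq.pi}
\int\pi\,dt\ge R/(32m).
\ee
Let $\xi_j=(z_j-\bar z)/\la$ and $\zeta_j=\xi_j-\mu(\xi_j)$. Using the same cutoff for $z_j$, we get
\be\label{eq.Xj}
\begin{gathered}
\ln\NN(z_j)\ge\ln\NN(\bar z)+\mu(\xi_j)+\ln X_j,\\
X_j=\int e^{\zeta_j}\frac{1+w_j^2}{1+w^2}\,d\mu.
\end{gathered}
\ee

\emph{Step 2: a lower bound for $X_j$.} Let $o_j$ be the oscillation of $\xi_j$ on the support of $\chi$, and let $\beta_j=\mu(f_j)$. We claim that
\be\label{eq.claim}
\ln X_j\ge2\mu(g_j)-o_j^2-C\beta_j^2\ln(8m).
\ee
Note that $\ln(8m)>1$. Suppose first that $\beta_j\le1/2$. By~\eqref{eq.cs} and the Cauchy--Schwarz inequality,
\[
X_j\ge(1+\mu(g_j))^2/\mu(e^{-\zeta_j}).
\]
Hoeffding's lemma gives $\ln\mu(e^{-\zeta_j})\le o_j^2/8$. Also $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and~\eqref{eq.claim} follows.

If $\beta_j>1/2$, drop $w_j^2$ and use~\eqref{eq.pi} to get $X_j\ge e^{-o_j}/(32m^2)$. Then
\[
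\ln X_j-2\mu(g_j)\ge-o_j-2\ln(8m)-2\beta_j.
\]
This implies~\eqref{eq.claim}, because $o_j\le o_j^2+1/4$ and $1<2\beta_j<4\beta_j^2$.

\emph{Step 3: integration over scales.} Rearrange $f_j$ with respect to $\nu$, and $w_j-w$ with respect to Lebesgue measure. Then
\[
\beta_j\le f_j^{**}(mR),\qquad o_j\le4(w_j-w)^{**}(4R).
\]
By monotonicity, $o_j^2+\beta_j^2\ln(8m)\le C\Psi_j(R)$, where
\[
\Psi_j(R)=\int_{R/8}^\infty\big[f_j^{**}(r)^2+(w_j-w)^{**}(r)^2\big]\frac{dr}r.
\]
Average~\eqref{eq.Xj} and~\eqref{eq.claim} with the weights $P_j$. The terms $\mu(\xi_j)$ and $\mu(g_j)$ sum to zero, which gives~\eqref{eq.mix1} with $\Lambda(R)=C\om R\sum_jP_j\Psi_j(R)$. By Fubini's theorem and Hardy's inequality, $\int_0^\infty\Psi_j\,dR\le64\|w_j-w\|^2$. This proves~\eqref{eq.mix2}. \epf
\end{pf}

\subsection{Proof of Theorem~\ref{thm.1}}

\emph{Upper bound.} Take $\ell=T^{2/3}$ and $\ve=T^{-1/6}$. Put $x_i=\av{Y_i}-\hat Y_i-\ve t$ and $X_i=\max_{[0,T]}x_i\le CT$. By~\eqref{eq.energy}, $|\av{Y_i}-Y_i|\le C\sqrt{\ell T}=CT^{5/6}$. By Jensen's inequality,
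\[
\dot x_i\le h_i(\av{s_i})-h_i(\hat s_i)+\sqrt{\D_i/\ell}-\ve,
\]
and $\av{s_i}-\hat s_i=(Px-x)_i$ by~\eqref{eq.sY}.

If $X_i$ is attained at $t=0$, then $X_i\le CT^{5/6}$. Otherwise $\dot x_i\ge0$ at the maximum point, and hence
\[
X_i\le(PX)_i-c\ve+C\ell^{-1/2}\D_i.
\]
Lemma~\ref{lem.stop}, with $n_0\le CT/\ve$, and~\eqref{eq.energy} give $X_i\le CT^{5/6}$. Thus $Y_i(T)-\hat Y_i(T)\le CT^{5/6}$.

\emph{Lower bound.} Take
\[
\om=(\ln T)^{-1/3},\qquad \ell=T^{0.96},\qquad T^{0.9}\le R\le T^{0.95},
\]
and use the functions~\eqref{eq.z}. The number $\ve$ will be chosen independently of $R$. For large $T$ we have $\ell\ge R/\om$, so $|\delta|\le C\om/R$.

\emph{Step 1: passing through one agent.} Fix $i$ and put $F=e^{z/\la}$, $\bar F=e^{\bar z/\la}$. By~\eqref{eq.r1}, $e^{-c_0\ve/\la}\bar F\ge F(1-\Delta/\la)$. Using~\eqref{eq.r2}, \eqref{eq.r3}, $B\ge0$ and $\dot F=-vF/\la$, we find
\[
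\begin{aligned}
&F(\om^2+v^2)-e^{-c_0\ve/\la}\bar F(\om^2+\bar v^2)\\
&\quad\le F\big[v^2-\bar v^2+\Delta(\om^2+\bar v^2)/\la\big]\\
&\quad\le-2\frac d{dt}(FH)+\frac{F\Gamma}\la+\frac CRF(\om^2+v^2+\rho^2).
\end{aligned}
\]
Multiply by $\chi/(\om^2R)$, where $\chi$ attains $\NN(z)$, and integrate. In the first term integrate by parts, using $|\dot\chi|\le1/R$ and $0\le H\le C(v^2+\rho^2)$. The support of $\chi$ is covered by two intervals on each of which some $\chi_\theta$ equals $1$. In the terms with $\Gamma$ and $\rho^2$, bound $F$ by $2\NN(z)$. The result is
\[
\begin{aligned}
&\NN(z)-e^{-c_0\ve/\la}\NN(\bar z)\\
&\qquad\le\frac{CF(0)}{\om^2R}+C\NN(z)\Big[\frac1R+\frac{T^{3/4}\D}{\om^2R\la}\Big].
\end{aligned}
\]
The bracket tends to zero as $T\to\infty$, uniformly in $i$ and $R$, because $\D\le CT$.

We have $z(0)\le K\ell$ and $\la\ln(1/\om)\le\ell$. Hence either $\Theta_R(z)\le(K+2)\ell$, or $F(0)\le\om^2\NN(z)$. In the second case, taking logarithms gives
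\be\label{eq.step}
\Theta_R(z)\le\Theta_R(\bar z)-c_0\ve+C_1\om+CT^{-0.1}\D,
\ee
where $C_1$ depends only on $K$. Choose $\ve=(C_1+1)\om/c_0$, which is at most $1$ for large $T$.

\emph{Step 2: passing through the graph.} Apply Lemma~\ref{lem.mix} to row $i$ of $P$, and denote the defect by $\Lambda_i(R)$. The numbers $X_i=\Theta_R(z_i)$ are at most $CT$ by~\eqref{eq.energy}. By~\eqref{eq.step}, each of them satisfies $X_i\le(K+2)\ell$ or
\[
X_i\le(PX)_i-\om+CT^{-0.1}\D_i+\Lambda_i(R).
\]
Lemma~\ref{lem.stop}, \eqref{eq.energy} and~\eqref{eq.max} yield
\be\label{eq.last}
z_i(T)\le C\ell+CT^{0.9}/\om+\sum_{n<n_0}(P^n\Lambda(R))_i,
\ee
where $n_0=\lceil CT/\om\rceil$. Only the last term depends on $R$.

Average~\eqref{eq.last} over $[T^{0.9},T^{0.95}]$ with respect to $dR/R$. By~\eqref{eq.mix2}, \eqref{eq.var} and~\eqref{eq.energy}, the average of the last term is at most
\[
\frac{C}{\om\ln T}\sum_{n<n_0}(P^n\D)_i\le\frac{CT}{\om^2\ln T}=C\om T.
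\]
Therefore $\hat Y_i(T)-Y_i(T)\le z_i(T)+\ve T+K\ell\le C\om T$. \epf

\subsection{Proof of Theorem~\ref{thm.2}}

\emph{Step 1: regularity of the reduced network.} We use a one-sided estimate in the manner of Oleinik and of \citet{AB}. Let $g_i=h_i^{-1}$ and $w_i=\dot{\hat y}_i$. Differentiating $g_i'(\hat y_i)w_i=(P\hat y-\hat y)_i$ gives
\[
g_i'(\hat y_i)\dot w_i+g_i''(\hat y_i)w_i^2=(Pw-w)_i.
\]
Here $g_i''\ge c$ by Assumption~\ref{ass2}. So $\dot w_i\le-cw_i^2$ whenever $w_i=\max_jw_j$, and consequently $w_i\le C/t$.

Since $\hat y_i$ is bounded, its variation on $[t_0,2T]$ is at most $CT/t_0$. Taking $t_0=\sqrt{rT}$, we get $\|\hat y_i(\cdot+r)-\hat y_i\|^2\le C\sqrt{rT}$ for $0<r\le T$. For $\ell=\vartheta T$ with $0<\vartheta\le1$, it follows that
\be\label{eq.reg}
\|\av{\hat y_i}-\hat y_i\|^2\le C\sqrt\vartheta\,T.
\ee
If also $\ell\ge\sqrt T$, the Cauchy--Schwarz inequality gives
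\be\label{eq.reg2}
\int|\delta|(|v|+\rho)\,dt\le C\vartheta^{-3/4}.
\ee

\emph{Step 2: the error is small on average upstream.} Let $\om=(\ln T)^{-1/3}$, and take $\ell=\om T$, $\ve=0$ in~\eqref{eq.z}. By Theorem~\ref{thm.1}, $|z_j|\le Z=C\om T$ on $[0,T]$ for all $j$. Put
\[
I_j=\int(Z+z_j)v_j^2\,dt\in[0,C\om T^2].
\]
Fix $i$. Multiply~\eqref{eq.r2} by $Z+z\ge0$ and integrate by parts. With~\eqref{eq.r1}, \eqref{eq.r3} and~\eqref{eq.reg2}, this gives
\be\label{eq.I1}
I_i+\int B_i\,dt\le\int(Z+\bar z)\bar v^2dt+C\om^{1/4}T\D_i.
\ee
Let $\xi_j=z_j-\bar z$ and $S_i=\sum_jP_{ij}\|\xi_j\|^2$. Expand $v_j=\bar v-\dot\xi_j$ and drop the nonnegative terms $(Z+z_j)\dot\xi_j^2$ to obtain
\[
\int(Z+\bar z)\bar v^2dt\le(PI)_i+C\sqrt T\sum_jP_{ij}\|\dot\xi_j\|\max|\xi_j|.
\]
Use $\max|\xi|\le r^{-1/2}\|\xi\|+r^{1/2}\|\dot\xi\|$ with $r=\sqrt\om\,T$, together with~\eqref{eq.var}. Then~\eqref{eq.I1} becomes
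\be\label{eq.I2}
\int B_i\,dt\le(PI-I)_i+C\om^{1/4}T\Big(\D_i+\frac{S_i}{\om T^2}\Big).
\ee
By~\eqref{eq.r1} and Lemma~\ref{lem.energy}, $\int|z-\bar z|\,dt\le CT$. Hence
\[
S_i\le\sum_jP_{ij}\|z_j\|^2-\|z_i\|^2+CZT,
\]
and telescoping gives $\sum_{n<T}P^nS\le C\om T^3$. Applying $P^n$ to~\eqref{eq.I2} and summing, we obtain
\be\label{eq.B}
\sum_{n<T}P^n\!\int B\,dt\le C\om^{1/4}T^2.
\ee

The error of the trapezoidal rule equals
\[
|2\Phi-p\Delta|=\int|x-\sigma|\,|s-x|\,|h''|(dx),
\]
where the integral is taken between $\sigma$ and $s$. Since $|k|\le K$, Assumption~\ref{ass2} gives $h''\le-c$ within distance $c$ of $\sigma$. So $B\ge c\min(p^4,p^2)$, and therefore $p^2\le\om^{1/8}+C\om^{-1/8}B$.

Let $E_i=\|y_i-\hat y_i\|^2$. From $y-\hat y=p+e+(k-\hat y)$ and the bounds~\eqref{eq.B}, \eqref{eq.energy}, \eqref{eq.reg}, we conclude that
\be\label{eq.E}
\sum_{n<T}P^nE\le C\om^{1/8}T^2.
\ee

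\emph{Step 3: transfer to the given node.} Put $\eta=\om^{1/28}$, and now take $\ell=\eta^2T$, $\ve=0$ in~\eqref{eq.z}. Integrating~\eqref{eq.r2} and using~\eqref{eq.reg2}, we get
\[
\|v_i\|^2\le\sum_jP_{ij}\|v_j\|^2+C\eta^{-3/2}.
\]
Iterating $n$ times and using~\eqref{eq.reg} gives
\[
E_i\le C(P^nE)_i+C\eta T+Cn\eta^{-3/2}.
\]
Average over $0\le n<\eta^{5/2}T$. Since $\om^{1/8}=\eta^{7/2}$, \eqref{eq.E} yields $E_i\le C\eta T$, which is~\eqref{eq.thm2}. \epf

\subsection{Proof of Theorem~\ref{thm.3}}

For statement (1) we may assume $t_*\le T$, because $\mathcal E(T)\le C$ by~\eqref{eq.energy}. Let $\ell=\vartheta T$ and $k=\av{\hat y}$. The states $\hat s_i$ are bounded, so $|Lk|_\infty\le C/\ell$. By~\eqref{eq.tstar}, $|k_i-k_j|\le Ct_*/\ell$. Together with~\eqref{eq.reg} and Theorem~\ref{thm.2}, this gives
\[
\mathcal E(T)\le C\big(t_*/(\vartheta T)\big)^2+C\sqrt\vartheta+C(\ln T)^{-1/84}.
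\]
It remains to take $\vartheta=(t_*/T)^{4/5}$.

For statement (2), note that $|Px-x|_\infty\le C/t_*$. The vector $\hat Y$ solves the cooperative system
\[
\dot{\hat Y}_i=h_i\big(s_i(0)+(P\hat Y-\hat Y)_i\big).
\]
For large enough $C$, the functions $tx_i\pm Ct^2/t_*$ are a supersolution and a subsolution. Hence $|\hat Y_i(T)/T-x_i|\le CT/t_*$. By Theorem~\ref{thm.1}, $|Y_i(T)/T-x_i|\le1/4$ in the stated range of $T$. The mean outputs of two nodes with $x_i=1$ and $x_j=0$ thus differ by at least $1/2$, so $\mathcal E(T)\ge1/4$. \epf

\subsection{Proof of Proposition~\ref{prop.1}}

Choose $N$ so large that $\gamma=\pi/N$ satisfies $\gamma/(2\sin\gamma)<\alpha$. Take a smooth $h$ with $h''<0$, $0<\inf h'$, $\sup h'<\alpha$ and $h'(0)=\gamma/(2\sin\gamma)$. By Lemma~\ref{lem.ex}, the agent is relaxing IFP($\alpha$). On continuous even $2N$-periodic functions, consider
\[
G(\sigma,f)(t)=f(t)-\int_{-1}^1\big[h(\sigma+f(t+r))-h(\sigma)\big]dr.
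\]
This map is smooth, $G(\sigma,0)=0$, and $G_f(0,0)$ is a compact perturbation of the identity. It multiplies $\cos j\gamma t$ by $1-\sin(j\gamma)/(j\sin\gamma)$, and constants by $1-\gamma/\sin\gamma$. So its kernel is spanned by $f_0=\cos\gamma t$, and its range is orthogonal to $f_0$.

Since $h''(0)\ne0$, the function $G_{\sigma f}(0,0)f_0$ is a nonzero multiple of $f_0$ and lies outside this range. Under these conditions the theorem of \citet{CR} gives zeros of $G$ with $f=\ve f_0+o(\ve)$, $\ve\ne0$.

The functions $s_i(t)=\sigma+f(t-2i)$ then solve $\dot s_i=y_{i-1}-y_i$ on the ring of $N$ agents. The conserved quantity $\bar s=N^{-1}\sum_is_i$ equals the time average of each $s_i$. The reduced network converges to consensus at $h(\bar s)$. By strict concavity, the time average of $y_i$ is less than $h(\bar s)$. \epf

\subsection{Proof of Proposition~\ref{prop.2}}

For an interval $[a,b]$, let $f$ be the difference between $h$ and its chord. The function $f$ takes a positive value for some interval and a negative value for another. Both conditions are open in $(a,b)$. Enlarge the two intervals continuously to a common one. Along the way $f\not\equiv0$, so by connectedness there is an interval on which $f$ takes both signs.

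We can also arrange $\int_a^bf\ne0$. First move $a$ to the left end of the support of $f$, which does not change the chord. Suppose that the corresponding integral vanishes on $[a',b]$ for all $a'\ge a$ near $a$. Then $G(a')=\int_{a'}^bf$ satisfies $G=-(b-a')G'/2$ and $G(a)=0$. This forces $f=0$ near $a$, a contradiction.

After affine changes of $s$ and $y$, a rescaling of time and possibly a change of sign, we therefore have
\[
h(0)=0,\quad h(1)=1,\quad \int_0^1h>\tfrac12,\quad h(s_*)<s_*
\]
for some $s_*\in(0,1)$. On the chain $0,1,\ldots,n$ with $a_{i,i-1}=1$, let $y_i=1$ for $t<i$ and $y_i=0$ afterwards, and let $s_i=\min\{1,(i-t)_+\}$. Then $\dot s_i=u_i$.

Outside $(i-1,i)$ both $u_i$ and $e_i=y_i-h(s_i)$ vanish. On this interval $u_i=-1$, and $e_i$ increases from $0$ to $1$ with integral $1-\int_0^1h$. Choose $\alpha$ strictly between this integral and $1/2$. Define $W_i$ by equality in~\eqref{eq.ifp}, with $W_i(0)=0$. On $(i-1,i)$,
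\[
\dot W_i+\kappa W_i=\alpha-e_i-\kappa e_i^2.
\]
The right-hand side is decreasing, and its integral with the weight $e^{\kappa t}$ is positive for small $\kappa$. Hence $W_i\ge0$.

This trajectory belongs to a causal agent that satisfies~\eqref{eq.ifp} for all inputs. The agent produces the output above until its input deviates from the one above, and then switches to $y=h(s)$, $\dot W=-\kappa W$.

In the reduced network, $x_i=\hat Y_i-i$ satisfies $x_0=0$ and $\dot x_i=h(x_{i-1}-x_i)$. By comparison, $x_i\le h(s_*)t-s_*i$. Since $Y_n(n)=n$, we obtain
\[
Y_n(n)-\hat Y_n(n)\ge(s_*-h(s_*))\,n\quad\text{for all }n.\qquad\text{\epf}
\]

\subsection{Proof of Lemma~\ref{lem.ex}}

Extend $u$ by zero to $t<0$. Put $e=y-h(s)$, $w=\varrho*u^2$ and $f=Me^{-t/M}$. For any $\kappa>0$,
\[
e^2\le2\alpha_0w+2f^2,\qquad |eu|\le\frac w2+\Big(\frac{\alpha_0}2+\kappa\Big)u^2+\frac{f^2}\kappa.
\]
With $\beta=1/2+2\kappa\alpha_0$ and $\kappa<1/M$, define
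\[
W=\beta\int_0^\infty\varrho(r)\int_{t-r}^te^{\kappa(t'-t+r)}u(t')^2dt'\,dr+M_1f^2.
\]
For large enough $M_1$,
\[
\begin{aligned}
&\dot W+\kappa(W+e^2)-eu\\
&\qquad\le\Big(\beta\int_0^\infty\varrho(r)e^{\kappa r}dr+\frac{\alpha_0}2+\kappa\Big)u^2.
\end{aligned}
\]
The coefficient of $u^2$ is $\alpha_0+O(\kappa)$, with a constant depending only on $M$. It is less than $\alpha$ for small $\kappa$, which gives~\eqref{eq.ifp}. \epf

\end{document}
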